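# Order barriers for derivative-enhanced lower-bounding in semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how much accuracy derivative information can add to the lower-bounding problems of semi-infinite optimization if these are to remain semidefinite programs. Consider a smooth constraint that is affine in the upper-level variables and has $m$ lower-level variables. We study valid cuts, given by a bounded number of linear matrix inequalities of size $k$, that limit the violation on an interior box of half-width $w$ to $O(w^q)$. The best order $q$ that can be guaranteed for all such problems is $2k$ for $m=1$. It is $2$ for $m\ge2$ and $k\le m$, so second-order cone cuts then have the same order as plain discretization. It is $4$ for $m\ge3$ and every $k>m$, however large. For $m=2$, it is $4$ if $3\le k\le5$ and lies between $4$ and $6$ if $k\ge6$. We also give a globally convergent discretization method for smooth nonconvex problems with a polytope as index set. At a unique regular minimizer it converges cubically if all nearly active lower-level maximizers are added in each iteration. For $m\ge3$, no semidefinite cut of bounded size chosen from the current iterate alone, without the objective, guarantees a higher one-step order.

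**KEYWORDS** Semi-infinite optimization; adaptive discretization; convergence order; semidefinite representation

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 90C34; 90C22; 90C26

## 1. Introduction

We consider the semi-infinite program

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in\mathcal Y \tag{SIP}$$

with $\mathcal X\subset\mathbb R^n$, $\mathcal Y\subset\mathbb R^m$, feasible set $\mathcal F$ and optimal value $f^*$. The method of Blankenship and Falk [1] obtains lower bounds by imposing the constraint at finitely many points. It adds points by solving the lower-level problem

$$\max_{y\in\mathcal Y}\ g(x,y). \tag{LLP}$$

At minimizers with quadratic growth, it may converge only linearly [2].

Zingler and Mitsos [3] strengthen each discretized constraint by a concave quadratic model of $g(x,\cdot)$ on a box. Their cuts have two important properties. First, they are *valid*, that is, they remove no feasible point. Second, they preserve tractability: if (SIP) is *affine*, meaning that every $g(\cdot,y)$ is affine, the cuts are convex quadratic constraints. Superlinear convergence of subsequences is proved in [3] when the lower-level Hessian does not depend on $x$, under a further assumption on how the boxes develop.

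This leaves two questions. Is the restriction on the Hessian inherent? And how far can additional derivatives take a lower-bounding scheme that keeps both properties? We show that the answer is governed by Hilbert's theorem on sums of squares.

- For affine problems, Theorem 2.1 gives the optimal convergence order of valid cuts on shrinking interior boxes, described by a bounded number of linear matrix inequalities (LMIs) of size $k$. The value is exact except when $m=2$ and $k\ge6$. For $m\ge2$, convex quadratic cuts cannot exceed order two in general. For $m\ge3$, semidefinite cuts reach order four and cannot exceed it.
- Theorem 3.1 turns cuts of order four into a method for nonconvex problems. At a unique regular minimizer, the subsequences studied in [3] converge quadratically, without either of the two assumptions above. With linearly independent active gradients and a cut at every nearly active maximizer, the whole sequence converges cubically.
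- Corollary 4.1 shows that for $m\ge3$ the cubic rate is optimal among semidefinite cuts of bounded size that depend on the current iterate but not on the objective.

The following holds throughout.

**Assumption 1.1:** The set $\mathcal X$ is compact, $\mathcal Y$ is a nonempty compact polytope, and $\mathcal F\ne\emptyset$. The functions $f$ and $g$ are $C^\infty$ near $\mathcal X$ and $\mathcal X\times\mathcal Y$, respectively.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb R[y]_j$ for the polynomials of degree at most $j$. The derivative of $g$ in its $i$th argument is $D_ig$. The letters $K$ and $c$ denote positive constants that may change between occurrences.

Section 2 states the classification and constructs the cuts. Section 3 analyzes the algorithm, Section 4 proves the barriers, and Section 5 concludes.

## 2. Lower-bounding with semidefinite cuts

Earlier derivative-based methods fall into two groups. The first linearizes the lower-level solution as a function of $x$. Seidel and Küfer [2] obtain quadratic convergence in this way, but their subproblems need not be relaxations. The projected variants in [4, 5] are valid, but are nonconvex even for affine problems. The second group, [6] and [3], maximizes a concave quadratic model in $y$.

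Higher-order models have been used in related settings. Papp [7] combines polynomial interpolation with semidefinite programming for $m=1$. Gebken and Ulbrich [8] obtain superlinear convergence in nonsmooth optimization from Taylor models in $x$, with nonconvex subproblems. Regularized Taylor polynomials are linked to sums of squares in [9, 10].

### 2.1. Convergence order of a lower-bounding scheme

We call a set *$(k,N)$-representable* if it has the form

$$\{x:\ \exists\,\xi\ \text{ with } A_b(x,\xi)\succeq0,\ b=1,\dots,N\},$$

where the $A_b$ are affine maps into the symmetric $k\times k$ matrices. Smaller blocks are padded. The case $k=1$ is linear programming. The case $k=2$ is second-order cone programming, which includes convex quadratic constraints [11, Proposition 7].

We adapt the convergence order used for convex relaxations in global optimization [12].

**Definition 2.1:** Let $\bar y\in\operatorname{int}\mathcal Y$ and $\mathcal B_w=\bar y+[-w,w]^m$. A family $(\mathcal C_w)_{0<w\le w_0}$ is a *$k$-scheme of order $q$* at $\bar y$ if there are $N$ and $K$, independent of $w$, such that

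1. $\mathcal C_w$ is $(k,N)$-representable and contains $\mathcal F$;
2. $g(x,y)\le Kw^q$ for all $x\in\mathcal X\cap\mathcal C_w$ and $y\in\mathcal B_w$.

Let $q(m,k)$ be the supremum of the $q$ for which every affine problem with $m$ lower-level variables has such a scheme at every interior point.

The definition does not restrict how $\mathcal C_w$ is computed. It may use derivatives of any order or complete knowledge of $g$.

**Theorem 2.1:** *The optimal orders are as follows. They are attained in the first four rows.*

| Lower-level dimension | LMI size | $q(m,k)$ |
|---|---|---|
| $m=1$ | $k\ge1$ | $2k$ |
| $m\ge2$ | $k\le m$ | $2$ |
| $m\ge3$ | $k\ge m+1$ | $4$ |
| $m=2$ | $3\le k\le5$ | $4$ |
| $m=2$ | $k\ge6$ | between $4$ and $6$ |

We construct the schemes next and prove the upper bounds in Section 4.

### 2.2. Construction of the cuts

We use two cones of polynomials in $\Delta\in\mathbb R^m$.

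- The cone $\mathcal S$ consists of the sums of squares of polynomials $\ell(\Delta)+a\Delta_i\Delta_j$, with $\ell$ affine and $a\in\mathbb R$. It is described by $m(m+1)/2$ Gram matrices of size $m+2$. It is invariant under translations of $\Delta$ and contains $\|\Delta\|^4$.
- The cone $\mathcal K_w$ consists of the polynomials $\sum_i\big((w+\Delta_i)s_i^++(w-\Delta_i)s_i^-\big)$, where the $s_i^\pm$ are sums of squares of affine polynomials. It is described by $2m$ Gram matrices of size $m+1$.

We show that a cubic which becomes nonnegative after quartic regularization enters these cones when the regularization is multiplied by a fixed factor. Zhao and Gan [13, Lemma 10.6] give a completion of this kind for the full sum-of-squares cone, also by matching moments. We need the smaller blocks and include a proof. Set $c_m=424m^8$.

**Lemma 2.1:** *Let $s\ge0$ and let $L$ be a linear functional on $\mathbb R[\Delta]_3$ with $L(1)=1$. Suppose that*

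$$L(\ell^2)\ge0,\qquad L(\ell\Delta_i\Delta_j)^2\le s\,L(\ell^2) \tag{1}$$

*for all affine $\ell$ and all $i,j$. Then there is a finitely supported random vector $Z$ with $\mathbb E\,p(Z)=L(p)$ for all $p\in\mathbb R[\Delta]_3$ and $\mathbb E\|Z\|^4\le c_ms$.*

**Proof:** Put $a=L(\Delta)$, $u=\Delta-a$ and $\Lambda=L(uu^T)\succeq0$. Taking $\ell=1$ in (1) gives

$$\|a\|^2+\operatorname{tr}\Lambda\le m\sqrt s.$$

Let $e_1,\dots,e_m$ be orthonormal eigenvectors of $\Lambda$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Let $u_i$, $a_i$ and $\Delta_i'$ be the coordinates of $u$, $a$ and $\Delta$ in this basis. By (1), $|L(u_l\Delta_i'\Delta_j')|\le m\sqrt{s\lambda_l}$. The third central moments are

$$\tau_{ijl}:=L(u_iu_ju_l)=L(u_l\Delta_i'\Delta_j')-a_iL(u_ju_l)-a_jL(u_iu_l).$$

Since $|L(u_ju_l)|\le\lambda_l$ and $|a_i|\sqrt{\lambda_l}\le m\sqrt s/2$, we obtain $|\tau_{ijl}|\le2m\sqrt{s\lambda_l}$.

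Take each of the $m^3$ index triples and sort it so that $i\le j\le l$. If $\lambda_l=0$, then $\tau_{ijl}=0$ and we discard the triple. Otherwise, form the four vectors

$$v=\sqrt{\lambda_j}\,(e_i+\epsilon e_j)+\epsilon'\sqrt{\lambda_l}\,e_l,\qquad \epsilon,\epsilon'\in\{\pm1\}.$$

The sum $\sum\epsilon\epsilon'v^{\otimes3}$ equals $24\lambda_j\sqrt{\lambda_l}$ times the symmetrization of $e_i\otimes e_j\otimes e_l$. Moreover, $\|v\|^2\le9\lambda_j$ and $\sum vv^T\preceq12\Lambda$. Collecting all triples gives at most $4m^3$ pairs $(\kappa_h,v_h)$ with

$$\tau=\sum_h\kappa_hv_h^{\otimes3},\qquad |\kappa_h|\|v_h\|^2\le m\sqrt s,\qquad \theta\sum_hv_hv_h^T\preceq\Lambda,\qquad\theta=\frac1{12m^3}.$$

Let $\xi_h$ be independent centered variables supported on the two roots of $\xi^2=(\kappa_h/\theta)\xi+\theta$. Their moments of order two, three and four are $\theta$, $\kappa_h$ and $\theta^2+\kappa_h^2/\theta$. Let $U$ be the sum of the $\xi_hv_h$ and of finitely many fixed vectors with independent random signs, chosen to supply the remaining covariance. Then $U$ has mean zero, covariance $\Lambda$ and third moment $\tau$.

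Independent centered vectors satisfy $\mathbb E\|\sum U_h\|^4\le\sum\mathbb E\|U_h\|^4+3(\sum\mathbb E\|U_h\|^2)^2$. Hence

$$\mathbb E\|U\|^4\le\theta^{-1}\sum_h\kappa_h^2\|v_h\|^4+4(\operatorname{tr}\Lambda)^2\le52m^8s.$$

The vector $Z=a+U$ has the required moments, and $\mathbb E\|Z\|^4\le8(\|a\|^4+\mathbb E\|U\|^4)\le c_ms$. ■

**Proposition 2.1:** *Let $p\in\mathbb R[\Delta]_3$ and $M\ge0$ satisfy $p+M\|\Delta\|^4\ge0$ on $\mathbb R^m$. Then*

*(a) $p+c_mM\|\Delta\|^4\in\mathcal S$;*

*(b) $p+c_mMw^4\in\mathcal K_w$ for every $w>0$.*

**Proof:** Both cones are closed, because the integral of a member over $[-w,w]^m$ bounds its Gram matrices. It therefore suffices to show that every linear functional $L$ that is nonnegative on the cone is nonnegative on the stated polynomial. After adding an arbitrarily small multiple of that integral and rescaling, we may assume $L(1)=1$.

In case (a), the inequalities $L((\ell+a\Delta_i\Delta_j)^2)\ge0$ give (1) with $s=L(\|\Delta\|^4)$.

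In case (b), we have $|L(\Delta_i\ell^2)|\le wL(\ell^2)$. Polarization gives $L(\Delta_i\ell\ell')^2\le w^2L(\ell^2)L(\ell'^2)$ for affine $\ell,\ell'$. The choice $(\ell,\ell')=(\Delta_i,1)$ yields $L(\Delta_i^2)\le w^2$. The choice $\ell'=\Delta_j$ then yields (1) with $s=w^4$.

In both cases, Lemma 2.1 gives $L(p)=\mathbb E\,p(Z)\ge-M\,\mathbb E\|Z\|^4\ge-c_mMs$. ■

Choose $\Gamma\ge1$ such that $|D_2^jg(x,y)[v,\dots,v]|/j!\le\Gamma$ on $\mathcal X\times\mathcal Y$ for all unit vectors $v$ and $0\le j\le4$. Any such bound will do, for instance one from interval arithmetic.

For $\eta\in\mathcal Y$, let $\Phi$ be the smallest face of $\mathcal Y$ containing $\eta$. Let the columns of $E$ be a fixed orthonormal basis of the directions of $\Phi$. Let $T_\eta(x,\Delta)$ be the third-order Taylor polynomial of $\Delta\mapsto g(x,\eta+E\Delta)$ at $0$. Let $\varrho(\eta)>0$ be the smaller of $1$ and the distance from $\eta$ to the relative boundary of $\Phi$, and put

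$$M(\eta)=4\Gamma\varrho(\eta)^{-4},\qquad\sigma(\eta)=c_m(M(\eta)+1)+1.$$

Taylor's theorem gives

$$|g(x,\eta+E\Delta)-T_\eta(x,\Delta)|\le\Gamma\|\Delta\|^4\qquad\text{if }\eta+E\Delta\in\mathcal Y. \tag{2}$$

Moreover,

$$T_\eta(x,\Delta)\le M(\eta)\|\Delta\|^4\qquad\text{for all }x\in\mathcal F\text{ and all }\Delta. \tag{3}$$

For $\|\Delta\|\le\varrho(\eta)$, this follows from (2). For larger $\Delta$, it follows from $T_\eta\le\Gamma\sum_{j\le3}\|\Delta\|^j$.

**Proof of the lower bounds in Theorem 2.1:** We give three schemes.

*Order $2$ with $k=1$.* Impose $g(x,v)\le0$ at the vertices $v$ of $\mathcal B_w$. Write $y\in\mathcal B_w$ as a convex combination of the vertices and expand $g(x,v)$ about $y$. The linear terms cancel, so $g(x,y)\le4m\Gamma w^2$.

*Order $2k$ for $m=1$.* Let $T$ be the Taylor polynomial of degree $2k-1$ at $\bar y$, so that $|g-T|\le Kw^{2k}$ on $\mathcal X\times\mathcal B_w$. Require $Kw^{2k}-T(x,\cdot)\ge0$ on $[-w,w]$. This is valid and implies $g\le2Kw^{2k}$ on the box. By the Markov–Lukács theorem, it is equivalent to a representation $(w+\Delta)s^++(w-\Delta)s^-$ with sums of squares $s^\pm$ of degree at most $2k-2$. Their Gram matrices have size $k$.

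*Order $4$ with $k=m+1$.* Take $E=I$ and require

$$c_mM(\bar y)w^4-T_{\bar y}(x,\cdot)\in\mathcal K_w.$$

This is valid by (3) and Proposition 2.1(b). Members of $\mathcal K_w$ are nonnegative on $[-w,w]^m$, so (2) gives $g\le(c_mM(\bar y)+\Gamma m^2)w^4$ on $\mathcal B_w$.

For affine problems the Taylor coefficients are affine in $x$, so all three schemes are representable as required. ■

### 2.3. Summary of the algorithm

With the cone $\mathcal S$, no boxes are needed. The *cut at $\eta$* is

$$\sigma(\eta)\|\Delta\|^4-T_\eta(x,\cdot)\in\mathcal S, \tag{4}$$

where $\mathcal S$ is taken in $\dim\Phi$ variables. At a vertex, it reduces to $g(x,\eta)\le0$. The cut is valid by (3) and Proposition 2.1(a). By (2), every $x\in\mathcal X$ that satisfies it also satisfies

$$g(x,y)\le(\sigma(\eta)+\Gamma)\|y-\eta\|^4\qquad\forall y\in\Phi. \tag{5}$$

In particular, (4) implies the usual constraint $g(x,\eta)\le0$. For affine problems, it is a system of LMIs in $x$ and the Gram matrices.

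**Algorithm 1.** Start with $\mathcal D=\emptyset$. For $\nu=0,1,\dots$:

1. Compute a global minimizer $x^\nu$ of $f$ over $\mathcal X$ subject to (4) for all $\eta\in\mathcal D$.
2. Compute a global solution $y^\nu$ of (LLP) at $x^\nu$. If $g(x^\nu,y^\nu)\le0$, return $x^\nu$.
3. Add $y^\nu$ to $\mathcal D$, optionally with finitely many other points of $\mathcal Y$.

## 3. Convergence

Validity gives $f(x^\nu)\le f^*$, so a returned point is optimal. We assume from now on that the algorithm does not terminate.

**Proposition 3.1:** *Every accumulation point of $(x^\nu)$ is a global minimizer of (SIP), and $f(x^\nu)\uparrow f^*$.*

**Proof:** For $\nu<\nu'$, we have $g(x^{\nu'},y^\nu)\le0$ by (5). Hence $\max_yg(x^\nu,y)\le K\|x^\nu-x^{\nu'}\|$ for close iterates. Accumulation points are thus feasible, and they are optimal because $f(x^\nu)\le f^*$. The values increase because cuts are only added. ■

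The local analysis uses the usual regularity conditions.

**Assumption 3.1:** Problem (SIP) has a unique global minimizer $x^*$, and $x^*\in\operatorname{int}\mathcal X$. In addition:

1. The active set $\{y\in\mathcal Y:g(x^*,y)=0\}$ is $\{y_1^*,\dots,y_r^*\}$. At each $y_i^*$, problem (LLP) satisfies the linear independence constraint qualification, strict complementarity and the second-order sufficient condition (Reduction Ansatz).
2. Some direction $v$ satisfies $D_1g(x^*,y_i^*)v<0$ for all $i$.
3. We have $f(x)\ge f^*+c\|x-x^*\|^2$ for feasible $x$ near $x^*$.

Let $\Phi_i$ be the smallest face containing $y_i^*$. We use the standard consequences of the Reduction Ansatz [14]. There are disjoint neighborhoods $\mathcal V_i$ of the $y_i^*$ in $\mathcal Y$ with the following properties for $x$ near $x^*$. The function $g(x,\cdot)$ is negative outside their union. On $\mathcal V_i$, it has a unique maximizer $y_i(x)$, which is smooth in $x$ and lies in the relative interior of $\Phi_i$. Thus $\mathcal F$ is locally given by

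$$G_i(x):=g(x,y_i(x))\le0,\qquad i=1,\dots,r.$$

Let $\alpha(x)=\max_i\max\{G_i(x),0\}$. By condition 2, the point $x+K\alpha(x)v$ is feasible for $x$ near $x^*$. Applying condition 3 to it gives

$$\|x-x^*\|\le K\sqrt{\alpha(x)},\qquad f^*-f(x)\le K\alpha(x)\qquad\text{if }f(x)\le f^*. \tag{6}$$

The next lemma describes a cut near $x^*$.

**Lemma 3.1:** *Let Assumption 3.1 hold. For $x$ near $x^*$ and $\eta\in\Phi_i$ near $y_i^*$, the cut (4) is equivalent to $\varphi_\eta(x)\le0$ for a smooth function $\varphi_\eta$. With $\delta=\|y_i(x)-\eta\|$, we have, uniformly in $x$ and $\eta$,*

$$\tfrac12\delta^4\le G_i(x)-\varphi_\eta(x)\le K\delta^4,\qquad\|\nabla G_i(x)-\nabla\varphi_\eta(x)\|\le K\delta^3. \tag{7}$$

**Proof:** For a vertex, take $\varphi_\eta=G_i$. Otherwise, let $P(\Delta)=\sigma(\eta)\|\Delta\|^4-T_\eta(x,\Delta)$. Write $P^*$ and $T^*$ for the polynomials at $(x^*,y_i^*)$.

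The polynomial $T^*$ has no constant or linear term and has a negative definite Hessian at $0$. Together with (3), this gives $T^*+c\|\Delta\|^2\le(M(y_i^*)+1)\|\Delta\|^4$ for some $c>0$. By Proposition 2.1(a),

$$P^*-c\|\Delta\|^2-\|\Delta\|^4\in\mathcal S.$$

Let $\mathcal W$ be the span of the monomials of degree two and three and of the $\Delta_j^2\Delta_l^2$. The polynomial $c\|\Delta\|^2+\|\Delta\|^4$ has a representation with positive definite Gram matrices in the bases formed by all linear monomials and one product $\Delta_j\Delta_l$. The map from these Gram matrices to $\mathcal W$ is onto. Hence $P^*$ is an interior point of $\mathcal S\cap\mathcal W$ relative to $\mathcal W$.

For $(x,\eta)$ near $(x^*,y_i^*)$, the implicit function theorem gives a critical point $\hat\Delta$ of $P$ near $0$, which is smooth in $x$. The polynomial $P(\hat\Delta+\cdot)-P(\hat\Delta)$ belongs to $\mathcal W$ and is close to $P^*$, so it belongs to $\mathcal S$. By translation invariance, $P-P(\hat\Delta)\in\mathcal S$. Therefore $\hat\Delta$ minimizes $P$, and (4) holds exactly when $\varphi_\eta(x):=-P(\hat\Delta)\le0$.

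Write $y_i(x)=\eta+E\Delta_*$, so that $\|\Delta_*\|=\delta$. Stationarity of $y_i(x)$ on $\Phi_i$ and Taylor's theorem give $\nabla P(\Delta_*)=O(\delta^3)$. Since $P$ is uniformly strongly convex near $0$, it follows that $\|\hat\Delta-\Delta_*\|=O(\delta^3)$. By (2),

$$G_i(x)-(\sigma+\Gamma)\delta^4\le-P(\Delta_*)\le\varphi_\eta(x)\le G_i(x)-(\sigma-\Gamma)\|\hat\Delta\|^4.$$

As $\sigma-\Gamma\ge1$, this proves the first estimate. The second follows from

$$\nabla\varphi_\eta(x)=\nabla_xT_\eta(x,\hat\Delta)=\nabla_xg(x,y_i(x))+O(\delta^3)=\nabla G_i(x)+O(\delta^3).\qquad■$$

**Theorem 3.1:** *Let Assumption 3.1 hold. Then $x^\nu\to x^*$, and the following hold for all large $\nu$.*

*(a) If $\nu<\nu'$ and $y^\nu,y^{\nu'}$ lie in the same $\mathcal V_i$, then $\|x^{\nu'}-x^*\|\le K\|x^\nu-x^*\|^2$.*

*(b) Suppose that the gradients $D_1g(x^*,y_i^*)$ are linearly independent. Suppose also that, from some iteration on, Step 3 adds exactly the points $y_1(x^\nu),\dots,y_r(x^\nu)$. Then*

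$$\|x^{\nu+1}-x^*\|\le K\|x^\nu-x^*\|^3,\qquad0\le f^*-f(x^{\nu+1})\le K\|x^\nu-x^*\|^4.$$

If $r=1$, the condition on Step 3 holds when no optional points are added.

**Proof:** Convergence follows from Proposition 3.1 and uniqueness. Put $t=\|x^\nu-x^*\|$.

(a) Let $t'=\|x^{\nu'}-x^*\|$. We have $y^\nu=y_i(x^\nu)$ and $y^{\nu'}=y_i(x^{\nu'})$, and $\sigma$ is bounded on $\Phi_i$ near $y_i^*$. By (5), $\alpha(x^{\nu'})\le K(t+t')^4$. Then (6) gives $t'\le K(t+t')^2$. Since $t'$ is small, $t'\le Kt^2$.

(b) All but finitely many points ever added lie in the neighborhoods of Lemma 3.1. Each remaining point $\eta$ has $g(x^*,\eta)<0$. By (3), it satisfies

$$(M(\eta)+1)\|\Delta\|^4-T_\eta(x^*,\Delta)\ge c(1+\|\Delta\|^4).$$

The left side thus stays nonnegative when $x^*$ is replaced by a nearby $x$. By Proposition 2.1(a), these finitely many cuts hold on a fixed neighborhood of $x^*$.

On this neighborhood, the subproblem defining $x^{\nu+1}$ has the constraints

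$$G_i(x)\le e_i(x):=\min_\eta\big(G_i(x)-\varphi_\eta(x)\big),\qquad i=1,\dots,r.$$

The minimum runs over the points of $\mathcal D$ in the $i$th neighborhood of Lemma 3.1. The point $y_i(x^\nu)$ is among them, so $0\le e_i(x)\le K(t+\|x-x^*\|)^4$. As in (a), we obtain $\|x^{\nu+1}-x^*\|\le Kt^2$. Then $\alpha(x^{\nu+1})\le Kt^4$, and (6) gives the bound on the objective.

On the ball of radius $t$ about $x^*$, we have $e_i\le Kt^4$. By the lower bound in (7), every $\eta$ that attains the minimum at a point of this ball has $\delta\le Kt$. By the gradient bound in (7), $e_i$ is therefore Lipschitz on the ball with constant $Kt^3$.

We finish with a standard perturbation argument (compare [15, Section 4.4]). By linear independence, we may use smooth local coordinates $\zeta$, centered at $x^*$, with $\zeta_i=G_i$ for $i\le r$. Regard $f$ and $e=(e_1,\dots,e_r,0,\dots,0)$ as functions of $\zeta$. A point $\zeta$ is feasible for the subproblem exactly when $\zeta-e(\zeta)$ is feasible for (SIP).

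The contraction $e$ has a fixed point $\omega=O(t^4)$, which is feasible for the subproblem. Let $\zeta^+$ represent $x^{\nu+1}$ and put $\zeta'=\zeta^+-e(\zeta^+)$. The function

$$\psi(\zeta)=f(\zeta-e(\zeta))-f(\zeta)=-\int_0^1\nabla f(\zeta-\theta e(\zeta))^Te(\zeta)\,d\theta$$

has Lipschitz constant $Kt^3$. Quadratic growth and $f(\zeta^+)\le f(\omega)$ give

$$c\|\zeta'\|^2\le f(\zeta')-f(0)\le\psi(\zeta^+)-\psi(\omega)\le Kt^3(\|\zeta'\|+t^4).$$

Hence $\|\zeta'\|\le Kt^3$, and so $\|\zeta^+\|\le Kt^3$. ■

**Remark 3.1:** By part (a), at most $r\log_2\log(1/\epsilon)+O(1)$ iterates are farther than $\epsilon$ from $x^*$, even if only $y^\nu$ is added in each iteration.

## 4. The order barrier

Scheiderer [16] proved that the cone of nonnegative polynomials has no semidefinite representation outside Hilbert's cases. Fawzi [17] and Averkov [11] proved lower bounds on the LMI size for the positive semidefinite and sum-of-squares cones. These results concern exact representations, whereas a cut is approximate, local, and free to change with $w$. We show that a scheme of too high an order would produce an exact representation in the limit. Step 2 below uses the factorization of [18]. Step 4 adapts the local argument of [16] in the form given in [19].

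Fix $d\ge1$ and identify $\mathbb R^n$ with $\mathbb R[y]_{2d}$ through coefficient vectors. Our test problem is

$$\mathcal X=[-R,R]^n,\quad R=2m+5,\qquad\mathcal Y=[-1,1]^m,\qquad g(x,y)=-x(y). \tag{8}$$

Thus $\mathcal F$ consists of the polynomials in $\mathcal X$ that are nonnegative on $\mathcal Y$. Let $p_z(y)=\|y-z\|^2$. For $0<\tau<1$ and $z\in\mathcal Y$, the point $p_z-\tau\in\mathcal X$ violates the constraint at $y=z$ by $\tau$. Its lower-level problem is a strictly concave quadratic program.

**Theorem 4.1:** *Suppose that $k<\binom{m+d}{d}$, or that some nonnegative polynomial in $\mathbb R[y]_{2d}$ is not a sum of squares. Then for every $N$ there is $c\in(0,1)$ with the following property for problem (8). Let $\mathcal C\supseteq\mathcal F$ be $(k,N)$-representable, $\bar z\in[-\frac12,\frac12]^m$ and $0<w\le\frac12$. Then*

$$p_z-cw^{2d}\in\mathcal C\qquad\text{for some }z\in\bar z+[-w,w]^m.$$

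We use three standard facts about semialgebraic sets [20].

- If a first-order condition over the reals has a solution for every value of a parameter, a solution can be selected semialgebraically.
- A bounded semialgebraic function of $\epsilon\in(0,1)$ has a limit as $\epsilon\downarrow0$. If it depends semialgebraically on further variables, so does the limit.
- A semialgebraic function on a cube is real analytic outside a nowhere dense set.

**Proof:** Suppose not. Then for each $\epsilon\in(0,1)$ there are $\mathcal C$, $\bar z$ and $w$ such that, with $\tau=\epsilon w^{2d}$,

$$p_z-\tau\notin\mathcal C\qquad\text{for all }z=\bar z+wu,\quad u\in\mathcal Y.$$

After removing linear dependencies, at most $Nk^2$ auxiliary variables are needed. The LMI coefficients, $\bar z$ and $w$ thus range over a fixed finite-dimensional space, and we select them semialgebraically in $\epsilon$. We append the constant block $I_k\succeq0$ to the LMIs.

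*Step 1: separating functions are nearly point evaluations.* Fix $\epsilon$ and $u$. There is a nonconstant affine function $\lambda=\beta+L$, with $L$ linear, such that $\lambda\ge0$ on $\mathcal C$ and $\lambda(p_z-\tau)\le0$. Since $p_z+1\in\operatorname{int}\mathcal F$, we have $\lambda(p_z+1)>0$ and hence $L(1)>0$. Normalize $L(1)=1$. Then $0\le\lambda(p_z)\le\tau$.

The following polynomials belong to $\mathcal F$:

$$0,\qquad2p_z,\qquad p_z\pm2\sqrt\tau\,(y_i-z_i)+\tau,\qquad p_z\pm4^{-d}(y-z)^\gamma\quad(2\le|\gamma|\le2d).$$

Applying $\lambda$ to them gives

$$0\le\beta\le2\tau,\qquad|L(y_i-z_i)|\le\sqrt\tau,\qquad|L((y-z)^\gamma)|\le4^d\tau. \tag{9}$$

Let $Q\in\mathbb R[y]_{2d}$ be nonnegative on $\mathbb R^m$. For some $\kappa>0$ depending only on $Q$, the polynomial

$$x_Q(y)=\kappa w^{2d}\,Q\big((y-\bar z)/w\big)$$

belongs to $\mathcal F$. Expand it about $z$ and use (9). Since $\sqrt\tau/w\le\sqrt\epsilon$ and $\tau/w^{|\gamma|}\le\epsilon$, we obtain

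$$\frac{\lambda(x_Q)}{\kappa w^{2d}}=Q(u)+O(\sqrt\epsilon). \tag{10}$$

The constant depends on $Q$ but not on $u$ or $\epsilon$.

*Step 2: factorization.* There are matrices $B_b\succeq0$ such that

$$\lambda(x)=\sum_b\langle B_b,A_b(x,\xi)\rangle$$

for every solution $(x,\xi)$ of the LMIs. To see this, restrict to the affine hull of the solution set and compress each block to its range at a relative interior point. The resulting system is strictly feasible, so semidefinite duality applies. The nonnegative constant that it produces is absorbed by the block $I_k$.

Select $\lambda$ and the $B_b$ semialgebraically in $(\epsilon,u)$. Let $v_1(\epsilon,u),\dots,v_J(\epsilon,u)\in\mathbb R^k$, with $J=(N+1)k$, be the columns of the matrices $B_b^{1/2}$. Given $Q$ and $\epsilon$, choose $\xi$ such that $(x_Q,\xi)$ solves the LMIs. This choice does not depend on $u$. Decompose each $A_b(x_Q,\xi)/(\kappa w^{2d})$ into $k$ matrices of the form $aa^T$. Then (10) becomes

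$$Q(u)+O(\sqrt\epsilon)=\sum_{j=1}^J\sum_{i=1}^k\big(a_{ji}(\epsilon)^Tv_j(\epsilon,u)\big)^2\qquad\forall u\in\mathcal Y. \tag{11}$$

Only the vectors $a_{ji}$ and the error term depend on $Q$.

*Step 3: passing to the limit.* For fixed $\epsilon$ and $j$, consider the functions $a^Tv_j(\epsilon,\cdot)$ that are bounded on $\mathcal Y$. With the supremum norm, they form a normed space of dimension at most $k$. By Auerbach's lemma, there is a $k\times k$ matrix $H_j(\epsilon)$ with two properties:

- the components of $\ell_j=H_jv_j$ are bounded by $1$ on $\mathcal Y$;
- every function $h$ in the space equals $b^T\ell_j$ for some $b$ with $\|b\|_\infty\le\sup|h|$.

These are first-order conditions, so we select $H_j$ semialgebraically. As $\epsilon\downarrow0$, the maps $\ell_j(\epsilon,\cdot)$ then converge pointwise to semialgebraic maps $\ell_j^0:\mathcal Y\to\mathbb R^k$.

Each function squared in (11) is bounded by a constant that depends only on $Q$. Its coefficient vector $b$ is therefore bounded as well. Passing to a subsequence gives

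$$Q(u)=\sum_{j=1}^J\sum_{i=1}^k\big(b_{ji}^T\ell^0_j(u)\big)^2\qquad\forall u\in\mathcal Y. \tag{12}$$

This holds for every nonnegative $Q\in\mathbb R[y]_{2d}$, with the same maps $\ell_j^0$.

*Step 4: reduction to polynomials.* Choose $u_0\in\operatorname{int}\mathcal Y$ at which all $\ell_j^0$ are analytic. The germs at $u_0$ of the components of $\ell_j^0$ span a space of dimension at most $k$. Choose a basis $h_{j1},h_{j2},\dots$ of this space adapted to the filtration by order of vanishing. The lowest nonzero homogeneous Taylor terms $\tilde h_{jl}$, of degrees $o_{jl}$, are then linearly independent (the construction of [21]). Let $\mathcal W_j$ be their span. It is a space of polynomials of dimension at most $k$.

Apply (12) to the nonnegative polynomial $Q((u-u_0)/\delta)$ and substitute $u=u_0+\delta y$. On $\|y\|\le1$, this expresses $Q(y)$ as a sum of $Jk$ squares. Each squared function is, for some $j$, a linear combination of the functions

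$$\delta^{-o_{jl}}h_{jl}(u_0+\delta y).$$

As $\delta\downarrow0$, these converge uniformly to the linearly independent polynomials $\tilde h_{jl}$. The combinations are bounded by $\sqrt Q$, so their coefficients stay bounded. Passing to a subsequence proves:

> Every nonnegative $Q\in\mathbb R[y]_{2d}$ is a sum of squares of polynomials from $\mathcal W_1\cup\dots\cup\mathcal W_J$.

*Step 5: contradiction.* In particular, every such $Q$ is a sum of squares. It remains to show that $k\ge D:=\binom{m+d}{d}$.

Let $h_0=\prod_{i=1}^d(y_1-i)$. A polynomial in $\mathbb R[y]_d$ that vanishes at all real zeros of $h_0$ is a multiple of $h_0$. Hence some $D-1$ of these zeros impose independent conditions on $\mathbb R[y]_d$. The gradient of $h_0$ is nonzero there, so every $h\in\mathbb R[y]_d$ close to $h_0$ also has $D-1$ zeros that impose independent conditions.

In a representation of $h^2$ as a sum of squares, each squared polynomial has degree at most $d$ and vanishes at these zeros. It is thus a scalar multiple of $h$, and so $h\in\mathcal W_j$ for some $j$. Finitely many proper subspaces cannot cover an open subset of $\mathbb R[y]_d$. Therefore some $\mathcal W_j$ contains $\mathbb R[y]_d$, and $k\ge D$. Both alternatives in the hypothesis are contradicted. ■

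**Proof of the upper bounds in Theorem 2.1:** Under the hypothesis of Theorem 4.1, problem (8) has no $k$-scheme of order greater than $2d$ at $\bar y=0$. The condition $k<\binom{m+d}{d}$ holds in three cases:

- $m=1$ and $d=k$;
- $k\le m$ and $d=1$;
- $m=2$, $k\le5$ and $d=2$.

By Hilbert's theorem [22], there are nonnegative polynomials that are not sums of squares for $m\ge3$, $d=2$ and for $m=2$, $d=3$. These five cases give the five rows. ■

For affine problems, the cuts of [3] are $2$-schemes. With $d=1$, problem (8) is quadratic in $y$, and its Hessian depends on $x$. For $m\ge2$, no choice of the quadratic models in [3], and no other second-order cone formulation of bounded size, has an order above two on this problem.

We now transfer the barrier to iterates. A *one-point rule* assigns to each $\bar x\in\mathcal X$ a $(k,N)$-representable set $\mathcal C(\bar x)\supseteq\mathcal F$, with $k$ and $N$ fixed. The set may depend on $g$ in any way, but not on $f$. The next iterate $x^+$ minimizes $f$ over the closure of $\mathcal X\cap\mathcal C(\bar x)$.

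For $z\in\Omega:=(-\frac12,\frac12)^m$, let $\mu_z=(z^\gamma)_{|\gamma|\le2d}$, so that $\mu_z^Tx=x(z)$. Equip problem (8) with the objective

$$f_z(x)=\tfrac12\|x-a_z\|^2,\qquad a_z=p_z-\mu_z.$$

Since $\mu_z^T(x-p_z)\ge0$ on $\mathcal F$, the minimizer is $x^*=p_z$. Assumption 3.1 holds there with $r=1$.

**Corollary 4.1:** *Under the hypothesis of Theorem 4.1, every one-point rule for problem (8) has a constant $c'>0$ with the following property. For all $z\in\Omega$ outside a meager set, every neighborhood of the minimizer $x^*$ of $f_z$ contains a point $\bar x$ with*

$$\|x^+-x^*\|>c'\|\bar x-x^*\|^{2d-1}.$$

**Proof:** Let $x^+(z',z)$ be the next iterate for the objective $f_z$ and $\bar x=p_{z'}$. It is the projection of $a_z$ onto a closed convex set that depends only on $z'$, so it is continuous in $z$. For a small $\epsilon>0$, let $\mathcal Z_l$ be the set of $z\in\Omega$ such that

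$$\|x^+(z',z)-p_z\|\le\epsilon\|z-z'\|^{2d-1}\qquad\text{for all }z'\in\Omega\text{ with }\|z-z'\|<1/l.$$

This set is closed in $\Omega$. Suppose that it has an interior point $z'$, and consider the gap

$$\chi(z)=\tfrac12\operatorname{dist}^2(a_z,\mathcal F)-\tfrac12\operatorname{dist}^2\big(a_z,\mathcal X\cap\mathcal C(p_{z'})\big).$$

We have $\chi(z')=0$, and the gradient of this expression with respect to $a_z$ is $x^+(z',z)-p_z$. Integrating along a segment gives $\chi(z)\le K\epsilon\|z-z'\|^{2d}$ near $z'$, where $K$ depends only on $m$ and $d$.

On the other hand, Theorem 4.1 gives, for every small $w$, a point $z\in z'+[-w,w]^m$ with $p_z-\tau\in\mathcal X\cap\mathcal C(p_{z'})$, where $\tau=cw^{2d}$. At this point,

$$\chi(z)\ge f_z(p_z)-f_z(p_z-\tau)=\tau-\tau^2/2\ge cw^{2d}/2.$$

This is a contradiction if $K\epsilon m^d<c/2$. Hence every $\mathcal Z_l$ is nowhere dense. The claim holds for $z\notin\bigcup_l\mathcal Z_l$, because $\|p_z-p_{z'}\|\le K\|z-z'\|$. ■

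**Remark 4.1:** For $m\ge2$ and $d=1$, no one-point rule with second-order cone cuts guarantees a superlinear step. For $m\ge3$ and $d=2$, no one-point rule of any LMI size guarantees more than a cubic step. The single cut (4) at the lower-level solution of $\bar x$ attains this order for the objectives $f_z$. Indeed, the proof of Theorem 3.1(b) applies to the minimizer over a small fixed ball about $x^*$, and convexity makes that minimizer global.

**Remark 4.2:** Corollary 4.1 does not cover methods that use the objective or earlier iterates to place their cuts. Such a method could, for example, predict the active points by Newton's method and discretize there. Theorem 2.1, which concerns the accuracy of a cut on a whole box, has no such restriction.

## 5. Conclusion

For affine problems with at least three lower-level variables, valid semidefinite cuts of bounded size have exactly two optimal orders on interior boxes. The order is two with blocks of size at most $m$ and four with any larger blocks. Third derivatives and a bound on the fourth suffice to reach order four, and further derivatives cannot improve the guaranteed order. For nonconvex problems, cuts of this order combine rigorous lower bounds with cubic convergence under the conditions of Theorem 3.1(b).

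We have not determined $q(2,k)$ for $k\ge6$. The barrier is a worst-case statement, and structured problems may admit higher orders. The constant $c_m$ is not optimized, and we have not tested Algorithm 1 numerically. Its practical value will depend on sharper admissible values of $\sigma(\eta)$ and on global solvers that handle small LMIs efficiently.
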